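# Joint Power Control and Data Size Selection for Over-the-Air Federated Learning: Linear Time for Real Sizes and Tight Exponents for Integer Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (FL), the mean-squared error (MSE) of aggregation depends on the amplification factors and on the number of samples used at each of the $K$ mobile devices. An *et al.* minimized this MSE with real-valued data sizes through $O(K^2)$ numerical searches. We solve their problem exactly in $O(K)$ operations, which is optimal. Data sizes are integers, however, and rounding the real solution can inflate the MSE by a factor of order $K^2$. We therefore treat the integer problem directly and prove that it is NP-hard. With $D$ samples in total, we find its global optimum in $O(KD\log K)$ operations, and a $(1+\epsilon)$-approximation in $O(K\epsilon^{-1}\log(K/\epsilon))$ operations regardless of $D$. Under the Strong Exponential Time Hypothesis (SETH), neither the exponent of $D$ nor that of $1/\epsilon$ can be lowered.

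**Index Terms:** Over-the-air computation, federated learning, data size selection, integer optimization, computational complexity.

## I. Introduction

Over-the-air computation lets the mobile devices of an FL system upload their gradients simultaneously, so that the base station (BS) receives a weighted sum of them. Fading, power limits and noise make this sum differ from the desired one. The usual remedy is to tune the amplification factors at both ends of the link.

An, Fan, Zuo, Hu, Jiang and Zhang [1] observed that the desired weights can be tuned too, since they are proportional to the local data sizes. Their main result is a globally optimal method for the joint problem. It splits the range of the BS's amplification factor into $O(K^2)$ intervals and runs a golden-section search on each. Evaluating the cost within such a search takes a bisection with $O(K)$ work per step.

That result leaves two questions. The first is how fast the problem can be solved exactly. The second is how to obtain an optimal design that can be implemented, because the method of [1] generally selects fractional numbers of samples. This paper answers both.

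### A. Main Contributions

- **Exact solution in linear time:** The problem of [1] is solved deterministically in $O(K)$ operations, with no search tolerance (Theorem 1).
- **Approximation scheme for integer sizes:** Rounding can lose a factor of order $K^2$ (Remark 1). We obtain a factor $1+\epsilon$ in $O(K\epsilon^{-1}\log(K/\epsilon))$ operations (Theorem 2). This count does not depend on the channels, the noise or the dataset sizes.
- **Global optimum for integer sizes:** The integer problem is solved exactly in $O(KD\log K)$ operations (Theorem 3).
- **Matching lower bounds:** The integer problem is NP-hard even when all gradients have equal power. Under SETH, the exponents of $1/\epsilon$ and $D$ above are the best possible (Theorem 4).

### B. Related Work

For fixed aggregation weights, Liu *et al.* [2] and Cao *et al.* [3] found the optimal threshold-type power control. The closest work to ours is [1], which adds data size selection. Later, Azimi-Abarghouyi and Tassiulas [4] optimized continuous weights without transmit power control. Zheng *et al.* [5] gave a convex reformulation of fixed-weight power control under a sensing constraint. Wen *et al.* [6] optimized batch sizes in a related model by relaxation and rounding. We know of no earlier faster algorithm for the problem of [1], and of no complexity result for its integer version.

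Several of our tools are classical. The linear-time algorithm adapts the breakpoint search of Brucker [7] and the multidimensional search of Megiddo [8], which Megiddo and Tamir [9] applied to separable quadratic programs. Selecting the cheapest marginal costs is standard in resource allocation [10]. Our selection routine follows the linear-time apportionment methods of [11], [12]. Replacing a nonlinear objective by a parametric one follows Katoh and Ibaraki [13], and the matrix search is from [14].

The lower bound uses the Chinese-remainder encoding of truth assignments [15]. It is in the spirit of the hardness proofs for Diophantine approximation by Lagarias [16] and by Eisenbrand and Rothvoß [17].

### C. Paper Organization

Section II states the two problems. Section III solves the real one and splits the integer one into two levels, which Sections IV and V solve. Section VI proves the lower bounds and Section VII concludes. The lemmas are proved in the appendices.

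## II. System Model and Problem Formulation

There are $K\ge2$ mobile devices. Device $k$ holds $D_k\ge1$ samples and computes its gradient $\nabla_k$ from $S_k$ of them. Write
$$S=(S_1,\dots,S_K),\qquad N(S)=\sum_kS_k,\qquad D=\sum_kD_k .$$
At least $S_T$ samples must be used, where $S_T$ is an integer with $1\le S_T\le D$.

Device $k$ has channel coefficient $h_k>0$ and amplification factor $b_k$, limited by $b_k^{\max}>0$. The BS has amplification factor $a$. It estimates $\sum_kS_k\nabla_k/N(S)$ by $a(\sum_kb_kh_k\nabla_k+\mathbf n)$, where $\mathbf n$ is noise of power $\sigma^2>0$.

We use the MSE expression of [1], in which $c_k=\mathbb E\|\nabla_k\|^2>0$ is a given constant and there are no cross terms between gradients. Below, $\mathcal I$ is the indicator function.

**Problem 1** (real data sizes [1]).
$$
\begin{aligned}
\min_{a,\{b_k\},S}\quad&\sum_{k=1}^Kc_k\Big(ab_kh_k-\frac{S_k}{N(S)}\Big)^2\mathcal I(S_k>0)+a^2\sigma^2\\
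\text{s.t.}\quad&0\le b_k\le b_k^{\max},\quad 0\le S_k\le D_k\quad\forall k,\\
&N(S)\ge S_T,\quad a>0 .
\end{aligned}
$$

**Problem 2** (integer data sizes). Solve Problem 1 under the additional constraint $S\in\mathbb Z^K$.

The two optimal values are denoted by $\gamma_R$ and $\gamma_Z$. The set of feasible integer vectors $S$ is denoted by $\mathcal S$.

An *operation* is an arithmetic operation, a comparison, a floor or a square root. Theorem 1 needs only the first two kinds. Bit complexity is covered in Remark 2.

## III. Optimal Solution Structure

### A. Simplification of Cost Function

Let $g_k=h_kb_k^{\max}$, $t=aN(S)$ and $x_+=\max\{x,0\}$. Define
$$Q(t,S)=\sigma^2t^2+\sum_kc_k(S_k-tg_k)_+^2. \tag{1}$$
This function is convex, continuously differentiable and non-decreasing in each $S_k$. For $\rho\ge0$ and $t'\ge t\ge0$,
$$Q(\rho t,\rho S)=\rho^2Q(t,S),\qquad Q(t',S)\le Q(t,S)+\sigma^2(t'^2-t^2). \tag{2}$$
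Also put $\tau(S)=\max_kS_k/g_k$ and $\eta=\sigma^2/\min_kc_kg_k^2$.

**Lemma 1.** For given $a>0$ and feasible $S$, the choice $b_k=\min\{b_k^{\max},S_k/(th_k)\}$ is optimal, and the resulting MSE is $Q(t,S)/N(S)^2$. The minimizer of $Q(\cdot,S)$ over $t\ge0$ lies in $(0,\tau(S)]$, and
$$\frac{\sigma^2\tau(S)^2}{1+\eta}\le\min_{t\ge0}Q(t,S)\le\sigma^2\tau(S)^2. \tag{3}$$

*Proof:* See Appendix A. ∎

From now on a design is a pair $(t,S)$, and its MSE is $Q(t,S)/N(S)^2$.

### B. Real Data Sizes

By (2), scaling a feasible pair down until $N(S)=S_T$ does not change its MSE. Problem 1 therefore reduces to minimizing the convex function $Q$ subject to $0\le S_k\le D_k$ and $N(S)=S_T$. With $\ell_k(t)=c_k(D_k-tg_k)$, define on $\mathbb R^2$
$$
\begin{aligned}
A(t,\lambda)&=\sum_k\min\{D_k,\;tg_k+\lambda/c_k\}-S_T,\\
B(t,\lambda)&=\sigma^2t-\sum_kg_k\min\{\lambda,\;\ell_k(t)_+\}.
\end{aligned} \tag{4}
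$$

**Lemma 2.** Let $S_T<D$. Then $A$ and $B$ have a common zero with $t^*>0$ and $\lambda^*>0$. Setting $S_k^*=\min\{D_k,t^*g_k+\lambda^*/c_k\}$ gives an optimal pair $(t^*,S^*)$ for Problem 1.

*Proof:* See Appendix B. ∎

**Lemma 3.** The zero in Lemma 2 can be computed exactly in $O(K)$ operations.

*Proof:* See Appendix C. ∎

**Theorem 1.** Problem 1 can be solved exactly and deterministically in $O(K)$ operations.

*Proof:* If $S_T<D$, apply Lemmas 1–3. If $S_T=D$, then $S_k=D_k$ for all $k$, and $t$ is the root of $\sigma^2t-\sum_kg_k\ell_k(t)_+$. The one-dimensional search at the start of Appendix C finds it in $O(K)$ operations. ∎

The order is optimal, since the output has $2K+1$ entries.

### C. The Effect of Integrality

**Lemma 4.** $\gamma_R\le\gamma_Z\le K^2\gamma_R$.

*Proof:* See Appendix D. ∎

**Remark 1** (rounding can fail). Let $K=n+2$ with $n\ge2$, let all $c_k=1$, and let $\sigma^2\le1$. For an integer $M\ge1$, take
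$$(D_1,g_1)=(M,4nM),\qquad(D_2,g_2)=(2,n),\qquad S_T=M+2,$$
and $(D_k,g_k)=(1,1)$ for the other $n$ devices.

Suppose $S_1^*<M$ in Lemma 2. Then $t^*<1/(4n)$, and $B=0$ gives $\lambda^*\le\sigma^2t^*/g_1\le t^*$. The remaining devices would supply at most $(3n+1)t^*<1$ samples, which is too few. Hence $S_1^*=M$, and the remaining devices supply exactly two samples. Since
$$S_2^*=\min\{2,nt^*+\lambda^*\}\le n\min\{1,t^*+\lambda^*\}=\sum_{k\ge3}S_k^*,$$
we have $S_2^*\le1$.

Every feasible way of rounding the entries of $S^*$ up or down must therefore use a device with $g_k=1$, so it has $\tau\ge1$. The feasible vector $(M,2,0,\dots,0)$ has $\tau=2/n$. By (3), rounding loses a factor of at least
$$\frac{n^2}{4(1+\sigma^2)}\Big(\frac{M+2}{M+n+2}\Big)^2,$$
even if all amplification factors are optimized again. This is of order $K^2$ when $M\ge n$.

### D. Decomposition

For Problem 2, the scaling argument is unavailable and $N(S)$ must be optimized too. We handle it by paying a price $\mu>0$ for each sample used. Define
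$$G(t,\mu)=\min_{S\in\mathcal S}\{Q(t,S)-\mu N(S)\}.$$

**Problem 3** (lower level). Given $\mu>0$ and a compact interval $I\subset[0,\infty)$, possibly a single point, compute
$$E(I,\mu)=\min_{t\in I}G(t,\mu)$$
and a pair $(t,S)$ attaining it.

**Problem 4** (upper level). Let a finite union $\mathcal T$ of such intervals and a finite set of prices be given. For each price, find a minimizer of $Q-\mu N$ over $\mathcal T\times\mathcal S$. Among these pairs, return one of least MSE.

The next lemma shows that an approximately correct price suffices, even for exact optimality.

**Lemma 5.** Let $(t,S)$ minimize $Q-\mu N$ over $\mathcal T\times\mathcal S$. Let $(\bar t,\bar S)\in\mathcal T\times\mathcal S$ have MSE $\bar\gamma$, and put $\bar N=N(\bar S)$.

(a) If $\bar\gamma=\gamma_Z$ and $|\mu-2\gamma_Z\bar N|<\gamma_Z$, then $(t,S)$ is optimal for Problem 2.

(b) If $\mu=2(1+\delta)\bar\gamma\bar N$ with $\delta\ge0$, then $(t,S)$ has MSE at most $(1+\delta^2)\bar\gamma$.

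*Proof:* See Appendix E. ∎

## IV. Optimal Solution for the Lower-Level Problem (Problem 3)

### A. Characterizing the Optimal Data Sizes

Let $\psi(x)=x_+^2-(x-1)_+^2$, which is non-negative and non-decreasing. To *sample* $(k,j)$, where $1\le j\le D_k$, assign the cost
$$\Delta_{k,j}(t)=c_k\psi(j-tg_k).$$
This cost is non-decreasing in $j$ and non-increasing in $t$. It vanishes once $t$ reaches the sample's *breakpoint* $j/g_k$. For integer $S$, telescoping gives
$$Q(t,S)=\sigma^2t^2+\sum_k\sum_{j\le S_k}\Delta_{k,j}(t). \tag{5}$$

Order the samples by cost, breaking ties lexicographically in $(k,j)$. The first $n$ samples form an initial segment at every device. Let $C_n(t)$ be the vector of the lengths of these segments. By (5), $C_n(t)$ minimizes $Q(t,\cdot)$ among integer vectors with $0\le S_k\le D_k$ and total $n$.

Let $R_k(t,\mu)$ count the samples of device $k$ whose cost is at most $\mu$, and let $R=\sum_kR_k$. It is optimal to take all these samples and then, if necessary, the cheapest remaining ones. Thus
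$$G(t,\mu)\text{ is attained by }C_n(t)\text{ with }n=\max\{S_T,R(t,\mu)\}. \tag{6}$$

### B. Finding an Optimal Solution of Problem 3

We need Problem 3 for single points and for *short* intervals. An interval $[t_1,t_2]$ with $0\le t_1<t_2$ is short if its interior contains at most $K$ breakpoints, counted with multiplicity.

**Lemma 6.** For any $t\ge0$, $0\le n\le D$ and $\mu>0$, both $C_n(t)$ and $G(t,\mu)$ can be computed in $O(K)$ operations.

*Proof:* See Appendix F. ∎

**Lemma 7.** A short interval $I$ can be preprocessed in $O(K^2\log K)$ operations so that Problem 3 on $I$ is then solved in $O(K\log K)$ operations for any $\mu>0$.

*Proof:* See Appendix G. ∎

## V. Optimal Solution for the Upper-Level Problem (Problem 4)

Take prices $\mu_1<\dots<\mu_{n_1}$ and intervals $I_1,\dots,I_{n_2}$ with $\max I_j\le\min I_{j+1}$. Put $\mathcal T=\bigcup_jI_j$ and $E_{ij}=E(I_j,\mu_i)$. Most entries of this matrix never need to be computed, because of the following property.

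**Lemma 8.** The matrix $(E_{ij})$ is Monge. That is, for $i<i'$ and $j<j'$,
$$E_{ij}+E_{i'j'}\le E_{ij'}+E_{i'j}.$$

*Proof:* See Appendix H. ∎

The algorithm of Aggarwal, Klawe, Moran, Shor and Wilber [14] finds a minimum in every row of an $n_1\times n_2$ Monge matrix. It uses $O(n_1+n_2)$ entry evaluations and further operations. Problem 4 is therefore solved by the following procedure, with $O(n_1+n_2)$ calls to the lower level.

> **Algorithm 1**
>
> 1. Find a minimum in each row of $(E_{ij})$ by the method of [14], evaluating entries on demand through Lemma 6 or Lemma 7.
> 2. For each row, recover a pair $(t,S)$ attaining that minimum.
> 3. Return the pair of least MSE, with $a=t/N(S)$ and $b_k$ as in Lemma 1.

### A. Approximate Solution

**Theorem 2.** For $0<\epsilon\le1$, a feasible solution of Problem 2 with MSE at most $(1+\epsilon)\gamma_Z$ can be found deterministically in $O(K\epsilon^{-1}\log(K/\epsilon))$ operations.

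*Proof:* Let $\xi=1/\lceil10/\epsilon\rceil$. The *grid for* $[x,y]$ consists of the numbers $x2^i(1+j\xi)$, with integers $i\ge0$ and $0\le j<1/\xi$, up to and including the first one that is at least $y$. It has $O(\xi^{-1}\log(2y/x))$ points, and it meets $[z,(1+\xi)z]$ for every $z\in[x,y]$.

Compute $\gamma_R$ by Theorem 1. Choose $\theta$ with $\theta\le\sqrt{\gamma_R}/\sigma\le2\theta$, and set $N_{\max}=S_T+K+K/\xi$. Run Algorithm 1 with

- the points of the grid for $[\xi\theta S_T,\;2K\theta N_{\max}]$ as the intervals, and
- the grid for $[2\gamma_RS_T,\;4K^2\gamma_RN_{\max}]$ as the prices.

Since $N_{\max}/S_T\le3K/\xi$, both grids have $O(\epsilon^{-1}\log(K/\epsilon))$ points. Lemma 6 then gives the operation count. We bound the MSE in three steps.

*Step 1: limiting the total size.* We claim that some pair $(t',\bar S)$ with $\bar S\in\mathcal S$ and $\bar N=N(\bar S)\le N_{\max}$ satisfies
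$$Q(t',\bar S)\le\gamma_Z\min\{N_{\max}^2,\;(1+\xi)^2\bar N^2\}. \tag{7}$$
Take an optimum of Problem 2. If its total is at most $N_{\max}$, it satisfies (7). Otherwise, scale the pair down to total $N_{\max}$ and round every data size down. By (2) and monotonicity, $Q\le\gamma_ZN_{\max}^2$. Also $\bar N\ge N_{\max}-K=S_T+K/\xi$. Hence $\bar S$ is feasible and $N_{\max}\le\bar N+K\le(1+\xi)\bar N$, which proves (7).

*Step 2: moving $t'$ to the grid.* By (7) and Lemma 4,
$$t'\le N_{\max}\sqrt{\gamma_Z}/\sigma\le2K\theta N_{\max}.$$
Let $\bar t$ be the smallest grid point with $\bar t\ge t'$. Either $\bar t\le(1+\xi)t'$, or $\bar t$ is the first grid point, in which case
$$\sigma^2\bar t^2\le\xi^2\gamma_RS_T^2\le\xi^2Q(t',\bar S).$$
In both cases (2) gives $Q(\bar t,\bar S)\le(1+\xi)^2Q(t',\bar S)$. The MSE $\bar\gamma$ of $(\bar t,\bar S)$ thus satisfies
$$\gamma_R\le\bar\gamma\le(1+\xi)^4\gamma_Z\le2K^2\gamma_R .$$

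*Step 3: choosing the price.* The number $2\bar\gamma\bar N$ lies in the range of the price grid. Some price therefore equals $2(1+\delta)\bar\gamma\bar N$ with $0\le\delta\le\xi$. By Lemma 5(b), the returned MSE is at most
$$(1+\xi)^5\gamma_Z\le e^{\epsilon/2}\gamma_Z\le(1+\epsilon)\gamma_Z.\qquad∎$$

### B. Exact Solution

**Theorem 3.** Problem 2 can be solved exactly and deterministically in $O(KD\log K)$ operations.

*Proof:* Apply Theorem 2 with $\epsilon=1$ and let $\hat\gamma$ be half of the returned MSE. Then $\gamma_Z/2\le\hat\gamma\le\gamma_Z$. Use the prices $\mu_i=i\hat\gamma$ for $1\le i\le4D$.

Merge the $K$ sorted lists of breakpoints in $O(D\log K)$ operations. Cut $\mathcal T=[0,\max_kD_k/g_k]$ at every $K$th entry of the merged list, and discard intervals of length zero. This leaves at most $\lceil D/K\rceil\le2D/K$ intervals, all short.

By Lemma 7, preprocessing these intervals costs $O(KD\log K)$ in total. Algorithm 1 then makes $O(D)$ calls to the lower level, at $O(K\log K)$ each.

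Let $(\bar t,\bar S)$ be optimal and put $\bar N=N(\bar S)$. Lemma 1 gives $\bar t\in\mathcal T$. The index $i=\lfloor2\gamma_Z\bar N/\hat\gamma\rfloor$ lies between $2$ and $4D$, and
$$|\mu_i-2\gamma_Z\bar N|<\hat\gamma\le\gamma_Z.$$
By Lemma 5(a), the pair found in row $i$ is optimal. ∎

**Remark 2** (bit complexity). Suppose the input is rational with binary length $L$, and take $\theta$ to be a power of two. Square roots are then taken only of rational numbers, to locate the sweep events of Appendix G. Every computed number is rational or a quadratic irrational, with description length polynomial in $L+\log(1/\epsilon)$. Theorems 2 and 3 thus give bit complexities $\epsilon^{-1}(L+\log(1/\epsilon))^{O(1)}$ and $D\,L^{O(1)}$, respectively.

## VI. Hardness and Optimality of the Running Times

Let $w$-SAT be satisfiability for clauses with at most $w$ literals. SETH [18] asserts that for every $\delta>0$ there is a $w$ such that $w$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

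**Theorem 4.** Problem 2 is NP-hard, even when $c_k=b_k^{\max}=1$ for all $k$. Suppose further that, for some $\delta\in(0,1)$, such instances admit either

(a) an exact algorithm with running time $D^{1-\delta}L^{O(1)}$, or

(b) a $(1+\epsilon)$-approximation scheme with running time $(1/\epsilon)^{1-\delta}L^{O(1)}$.

Then $w$-SAT is solvable in time $2^{(1-\delta)n+o(n)}$ for every fixed $w$, so SETH is false.

*Proof:* Fix $w$. Take a formula with $n\ge2$ variables and $m\ge1$ distinct non-empty clauses, so that $m=n^{O(w)}$.

*Step 1: encoding assignments.* Let $z=\lceil\log_2n\rceil$, and split the variables into $s=\lceil n/z\rceil$ blocks of size at most $z$. By Chebyshev's prime-counting bounds, there is an absolute constant $\Gamma$ such that $[2^z,\Gamma2^z]$ contains $s$ distinct primes $p_1,\dots,p_s$. Their product satisfies
$$P=\prod_ip_i\le\Gamma^s2^{n+z}=2^{n+o(n)}.$$
An integer $x$ encodes the assignment in which block $i$ reads the lowest bits of $x\bmod p_i$. By the Chinese remainder theorem, every assignment is encoded by some $x\in\{1,\dots,P\}$.

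For a clause $\kappa$, let $v_\kappa(x)=1$ if the assignment encoded by $x$ violates $\kappa$, and let $v_\kappa(x)=0$ otherwise. Let $q_\kappa$ be the product of the primes of the blocks that $\kappa$ meets. Then $v_\kappa$ has period $q_\kappa$, and $q_\kappa$ divides $P$. Put $q=\max_\kappa q_\kappa=n^{O(w)}$.

*Step 2: the instance.* Set $W=8m(q+1)P$. For each clause $\kappa$ and each $r\in\{1,\dots,q_\kappa\}$, create a device with
$$D_{\kappa,r}=\frac{W+P}{q_\kappa}-1,\qquad\frac1{g_{\kappa,r}}=q_\kappa\Big(1+\frac{r+v_\kappa(r)}W\Big).$$
Add one extra device with $D_0=g_0=\sum_\kappa q_\kappa$. For all devices take $c_k=b_k^{\max}=1$ and $h_k=g_k$. The total number of samples is $D=m(W+P)\le2mW$. Finally, set
$$S_T=mW+1,\qquad\epsilon_0=\frac1{4D},\qquad\sigma^2=\epsilon_0\min_kg_k^2,$$
so that $\eta=\epsilon_0$. The construction takes polynomial time, with $L=n^{O(w)}$ and $D=2^{n+o(n)}$.

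*Step 3: the breakpoints.* Note that $\tau(S)$ is the largest breakpoint among the samples that $S$ uses.

Call a sample *basic* if it belongs to the extra device, or if it has index $j<W/q_\kappa$ at a device $(\kappa,r)$. There are $\sum_\kappa q_\kappa+\sum_\kappa(W-q_\kappa)=mW$ basic samples. Their breakpoints are at most $W+1$, because $r+v_\kappa(r)\le q_\kappa+1$.

Every other sample of device $(\kappa,r)$ has index $j=W/q_\kappa+i$ with $0\le i<P/q_\kappa$. Give it the *label* $x=iq_\kappa+r$. Each clause then has exactly one sample with each label in $\{1,\dots,P\}$. The breakpoint of that sample is
$$W+x+v_\kappa(x)+\rho,\qquad 0\le\rho=\frac{iq_\kappa\,(r+v_\kappa(r))}{W}\le\frac1{8m}. \tag{8}$$

*Step 4: satisfiable formulas.* Let $x\in\{1,\dots,P\}$ encode a satisfying assignment. Use all basic samples and all samples with label at most $x$. These form an initial segment at every device, and $N(S)=m(W+x)\ge S_T$. By (8), $\tau(S)\le W+x+1/(8m)$. Hence
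$$\frac{m\tau(S)}{N(S)}\le1+\frac1{8mW}\le1+\epsilon_0,$$
and (3) gives
$$\gamma_Z\le\frac{\sigma^2}{m^2}(1+\epsilon_0)^2. \tag{9}$$

*Step 5: unsatisfiable formulas.* Any $S\in\mathcal S$ uses a labelled sample, since $S_T>mW$. Let $x$ be the largest label used. Then $N(S)\le m(W+x)$ and $\tau(S)\ge W+x$.

If $N(S)<m(W+x)$, then $m\tau(S)\ge N(S)+1$. If $N(S)=m(W+x)$, then all samples with label $x$ are used, including one from a clause that $x$ violates. In that case $\tau(S)\ge W+x+1$, and again $m\tau(S)\ge N(S)+1$.

Thus $m\tau(S)/N(S)\ge1+1/D=1+4\epsilon_0$ for every feasible $S$. By (3),
$$\gamma_Z\ge\frac{\sigma^2}{m^2}\cdot\frac{(1+4\epsilon_0)^2}{1+\epsilon_0}>\frac{\sigma^2}{m^2}(1+\epsilon_0)^3. \tag{10}$$

By (9) and (10), any $(1+\epsilon_0)$-approximate solution decides satisfiability. Taking $w=3$ proves NP-hardness. Since $D$ and $1/\epsilon_0$ are both $2^{n+o(n)}$, either (a) or (b) decides $w$-SAT in time $2^{(1-\delta)n+o(n)}$. ∎

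## VII. Conclusion and Further Discussion

The joint design problem of [1] has complexity $\Theta(K)$ when data sizes are real. With integer sizes it is NP-hard. It nevertheless has an exact algorithm that is linear in the number of samples, and an approximation scheme that is nearly linear in each of $K$ and $1/\epsilon$. The exponents of $D$ and $1/\epsilon$ are optimal under SETH.

The lower bounds are worst-case statements, and the hard instances have a very high signal-to-noise ratio. They do not show that the factor $K$ in Theorem 3 is necessary. Correlated gradients, and gradient powers that vary with the data size, lead to other cost functions and are not covered here.

## Appendix A: Proof of Lemma 1

If $S_k=0$, device $k$ contributes zero to both the MSE and (1). Otherwise $ab_kh_k$ ranges over $[0,ag_k]$, and the stated $b_k$ gives the point of this range nearest to $S_k/N(S)$. The remaining distance is $(S_k-tg_k)_+/N(S)$, which gives the MSE formula.

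The function $Q(\cdot,S)$ is strictly convex, has negative derivative at $0$, and equals $\sigma^2t^2$ for $t\ge\tau=\tau(S)$. This locates the minimizer and proves the upper bound in (3). For the lower bound, keep only the term of a device $k$ with $S_k/g_k=\tau$:
$$\min_{t\ge0}\{\sigma^2t^2+c_kg_k^2(\tau-t)_+^2\}=\frac{\sigma^2\tau^2}{1+\sigma^2/(c_kg_k^2)}\ge\frac{\sigma^2\tau^2}{1+\eta}.\qquad∎$$

## Appendix B: Proof of Lemma 2

The function $B$ increases in $t$ with slope at least $\sigma^2$ and is Lipschitz in $\lambda$. So $B(\cdot,\lambda)$ has a unique root $T(\lambda)$, which is continuous in $\lambda$. We have $T(0)=0$, and $T(\lambda)>0$ for $\lambda>0$.

The value $A(T(\lambda),\lambda)$ equals $-S_T$ at $\lambda=0$ and equals $D-S_T>0$ for large $\lambda$. A common zero with positive coordinates therefore exists.

At this zero, $N(S^*)=S_T$ and $c_k(S_k^*-t^*g_k)_+=\min\{\lambda^*,\ell_k(t^*)_+\}$. Hence $\partial Q/\partial t=2B=0$. Also $\partial Q/\partial S_k\le2\lambda^*$, with equality whenever $S_k^*<D_k$. For any feasible $(t,S)$ with total $S_T$, convexity gives
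$$Q(t,S)-Q(t^*,S^*)\ge2\lambda^*\sum_k(S_k-S_k^*)=0.\qquad∎$$

## Appendix C: Proof of Lemma 3

We use the fact that an element of given rank in a list can be found in linear time [19].

*One-dimensional search.* Consider a continuous non-decreasing function that has a root and is a sum of $n$ terms, each with $O(1)$ affine pieces. Evaluate it at the median of the remaining kinks and keep the side containing a root. Merge all terms with no kink left into one affine term, and repeat. The number of kinks halves in each round, so a root is found exactly in $O(n)$ operations [7].

*Tests.* Write $p^*=(t^*,\lambda^*)$. Each device has two tests. Type I compares $t^*$ with $D_k/g_k$, and type II compares $\lambda^*$ with $\ell_k(t^*)$. A test is *settled* once a valid weak inequality is known.

When both tests of a device are settled, we know an affine piece of each of its terms in (4) that is active at $p^*$. Replace its terms by those pieces, and merge them into running affine sums. Call the resulting functions $\tilde A$ and $\tilde B$. At every stage, on all of $\mathbb R^2$:

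1. Both functions vanish at $p^*$.
2. $\tilde B$ increases in $t$ with slope at least $\sigma^2$ and is non-increasing in $\lambda$.
3. $\tilde A$ is non-decreasing in both variables, and strictly increasing in both near $p^*$.
4. For each $t$, the function $\tilde A(t,\cdot)$ has a root.

Property 1, property 2 and the weak monotonicity in property 3 hold term by term. Since $S_T<D$, some device has $t^*g_k+\lambda^*/c_k<D_k$. Its term in $\tilde A$ equals $tg_k+\lambda/c_k$ near $p^*$, which gives strictness. That term also tends to $-\infty$ with $\lambda$, while $\tilde A\ge D-S_T$ for large $\lambda$. This gives property 4.

*Comparing $t^*$ with a number $t_0$.* Find a root $\lambda_0$ of $\tilde A(t_0,\cdot)$. If $t_0>t^*$, property 3 forces $\lambda_0<\lambda^*$, so $\tilde B(t_0,\lambda_0)>0$. The case $t_0<t^*$ is symmetric, and $t_0=t^*$ forces $\lambda_0=\lambda^*$. Thus $\tilde B(t_0,\lambda_0)$ has the sign of $t_0-t^*$.

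*Comparing $y^*=\lambda^*+\alpha t^*$ with a number $y_0$, for $\alpha>0$.* Along the line $\lambda=y_0-\alpha t$, the function $\tilde B$ increases in $t$ with slope at least $\sigma^2$. Find its zero $p$ on this line. By properties 1 and 2, the coordinates of $p-p^*$ cannot have opposite signs. By property 3, $\tilde A(p)$ has the sign of $y_0-y^*$.

If $n$ tests are unsettled, either comparison costs $O(n)$ by the one-dimensional search.

*One round.* Comparing $t^*$ with the median threshold settles at least half of the unsettled type I tests.

For type II we use Megiddo's pairing [8]. A single remaining test is settled by one comparison. Otherwise, let $\alpha$ be the median of $c_kg_k$ over the unsettled tests. In the coordinates $(t,y)$ with $y=\lambda+\alpha t$, test $k$ concerns the line
$$y=c_kD_k+(\alpha-c_kg_k)t.$$
Pair these lines, leaving at most one over, so that each pair has one non-negative slope and one non-positive slope. Let $(t_i,y_i)$ be the crossing point of pair $i$. If the two lines are parallel, both are horizontal, and we take any point on one of them.

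Compare $t^*$ with the median of the $t_i$. This orders $t^*$ and $t_i$ for at least half of the pairs. Among those pairs, compare $y^*$ with the median of the $y_i$. For at least a quarter of all pairs, we now know a closed quadrant at $(t_i,y_i)$ containing $(t^*,y^*)$. Such a quadrant lies on one side of at least one line of the pair, which settles that line's test.

Each round thus settles a constant fraction of the $n$ remaining tests in $O(n)$ operations. The total cost is $O(K)$. At the end $\tilde A$ and $\tilde B$ are affine. By properties 2 and 3, the system $\tilde A=\tilde B=0$ is non-singular, and its solution is $p^*$. ∎

## Appendix D: Proof of Lemma 4

The first inequality holds because Problem 1 relaxes Problem 2.

Take a real optimum $(t,S)$ with $N(S)=S_T$. The fractional parts of its entries sum to an integer $r$. If $r=0$, then $\gamma_Z=\gamma_R$. Otherwise the $r$th largest fractional part $f$ satisfies $r\le(r-1)+Kf$, so $f\ge1/K$.

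Round up the $r$ entries with the largest fractional parts and round down the others. The result $\hat S$ lies in $\mathcal S$, has total $S_T$, and satisfies $\hat S_k\le KS_k$ for all $k$. Therefore
$$Q(Kt,\hat S)\le Q(Kt,KS)=K^2Q(t,S).\qquad∎$$

## Appendix E: Proof of Lemma 5

Write $Q=Q(t,S)$ and $N=N(S)$. By minimality,
$$Q-\mu N\le\bar\gamma\bar N^2-\mu\bar N. \tag{11}$$

(a) Since $Q\ge\gamma_ZN^2$, inequality (11) gives $\gamma_ZN^2-\mu N\le\gamma_Z\bar N^2-\mu\bar N$. The vertex $\mu/(2\gamma_Z)$ of this parabola is at distance less than $1/2$ from $\bar N$, so $\bar N$ is its unique integer minimizer. Hence $N=\bar N$, and (11) gives $Q\le\gamma_ZN^2$.

(b) The right side of (11) equals $-\omega$, where $\omega=(1+2\delta)\bar\gamma\bar N^2>0$. Therefore
$$\frac Q{N^2}\le\frac\mu N-\frac\omega{N^2}\le\frac{\mu^2}{4\omega}=\frac{(1+\delta)^2}{1+2\delta}\,\bar\gamma\le(1+\delta^2)\bar\gamma.\qquad∎$$

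## Appendix F: Proof of Lemma 6

We bracket the $n$th smallest cost from both sides, as in [12]. For $\nu\ge0$, let
$$u_k(\nu)=\min\{D_k,\;tg_k+\nu/(2c_k)\},\qquad u(\nu)=\sum_ku_k(\nu).$$
We have $2(x-1)_+\le\psi(x)\le2x_+$. So sample $(k,j)$ costs at most $\nu$ if $j\le u_k(\nu)$, and costs more than $\nu$ if $j>u_k(\nu)+1$. Hence $R_k(t,\nu)$ is $\lfloor u_k(\nu)\rfloor$ or $\lfloor u_k(\nu)\rfloor+1$. It is computable in $O(1)$ operations, and
$$|R(t,\nu)-u(\nu)|\le K.$$

If $R(t,0)\ge n$, take samples of cost zero, device by device, until the total is $n$. Otherwise choose two levels:

- Let $\nu^-=0$ if $u(0)\ge n-K$. If not, solve $u(\nu^-)=n-K$.
- Let $\nu^+=\infty$ if $n+K\ge D$. If not, solve $u(\nu^+)=n+K$, which is possible because $u(0)<n+K<D$.

The one-dimensional search of Appendix C solves both equations in $O(K)$ operations. In all cases,
$$n-2K\le R(t,\nu^-)\le n\le R(t,\nu^+)\le n+2K.$$
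Take every sample of cost at most $\nu^-$. Choose the rest by linear-time selection among the at most $4K$ samples with cost in $(\nu^-,\nu^+]$. This gives $C_n(t)$, and (6) gives $G(t,\mu)$. ∎

## Appendix G: Proof of Lemma 7

Let $I=[t_1,t_2]$. Let $e_k$ be one plus the number of breakpoints of device $k$ in $(t_1,t_2)$, so that $\sum_ke_k\le2K$. We first show that
$$\Delta_{k,j}(t)\ge\Delta_{k,j-e_k}(t_1)\qquad\text{for }t\in I,\ e_k<j\le D_k. \tag{12}$$
If $t_2g_k\le D_k$, the interval $(t_1g_k,t_2g_k)$ contains exactly $e_k-1$ integers. Its length is then at most $e_k$, and (12) follows from the monotonicity of $\psi$. If $t_2g_k>D_k$, then $e_k-1\ge D_k-\lfloor t_1g_k\rfloor$. In that case $j-e_k\le t_1g_k$, and the right side of (12) is zero.

*Preprocessing.* We compute
$$\Phi=\min\{Q(t,S):t\in I,\ S\in\mathcal S,\ N(S)=S_T\}.$$
Obtain $U=C_{S_T}(t_1)$ and $V=C_{(S_T-2K)_+}(t_1)$ from Lemma 6, and note that $V\le U$. We claim that for each $t\in I$, some minimizer of $Q(t,\cdot)$ with total $S_T$ satisfies
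$$V_k\le S_k\le U_k+e_k\quad\text{for all }k. \tag{13}$$

Let $X$ be $U$ or $V$, and suppose that $S_k>X_k+e_k$ and $S_l<X_l$. Then $X$ uses sample $(l,S_l+1)$ but not sample $(k,S_k-e_k)$. With (12), this gives
$$\Delta_{l,S_l+1}(t)\le\Delta_{l,S_l+1}(t_1)\le\Delta_{k,S_k-e_k}(t_1)\le\Delta_{k,S_k}(t).$$
So moving one unit from $S_k$ to $S_l$ does not increase $Q(t,S)$.

Start from any minimizer. While some $S_k>U_k+e_k$, there is an $l$ with $S_l<U_l$, because the totals agree. Repeating the move with $X=U$ establishes the upper bounds in (13).

Next suppose that some $S_l<V_l$. Then $V\ne0$, so $\sum_k(S_k-V_k)=2K\ge\sum_ke_k$. One term on the left is negative, so some $k$ has $S_k>V_k+e_k$. The move with $X=V$ reduces $\sum_k(V_k-S_k)_+$ and preserves the upper bounds. Repeating it proves (13).

Call the samples with $V_k<j\le\min\{D_k,U_k+e_k\}$ *undecided*. There are at most $4K$ of them. By (5) and (13), a minimizer at $t$ consists of $V$ together with the first $S_T-N(V)$ undecided samples in the order at $t$.

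Each cost $\Delta_{k,j}$ has at most three polynomial pieces, of degree at most two. Hence the order of any two samples changes $O(1)$ times, at points computable in $O(1)$ operations. Sort these $O(K^2)$ events together with the interior breakpoints, and sweep across $I$, processing coincident events together.

During the sweep, maintain the ranks of the undecided samples, the selected vector $S$, and the coefficients of $Q(\cdot,S)$. An order change alters two ranks by one, and a breakpoint alters at most one term of (1). Each event therefore costs $O(1)$.

Between consecutive events $Q(\cdot,S)$ is a single quadratic, which we minimize over the closed piece. The minimum over $S$ is continuous in $t$, so the least value found is $\Phi$. The total cost is $O(K^2\log K)$.

*Solving for a given price.* Consider the vector $S(t)=(R_k(t,\mu))_k$, which is non-decreasing in $t$. By (12), $R_k(t_2,\mu)\le R_k(t_1,\mu)+e_k$. So at most $2K$ samples enter as $t$ crosses $I$. Sample $(k,j)$ enters at
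$$t=\frac{j-\psi^{-1}(\mu/c_k)}{g_k},$$
where $\psi^{-1}(y)=\sqrt y$ for $0<y\le1$ and $\psi^{-1}(y)=(y+1)/2$ for $y>1$.

Sort these points with the interior breakpoints and sweep again. On each open piece, $S(t)$ is a constant vector $S$. If $N(S)\ge S_T$, minimize the quadratic $Q(t,S)-\mu N(S)$ over the closure of the piece. Let $\Psi$ be the least value found, or $+\infty$ if no piece qualifies. This takes $O(K\log K)$ operations.

Every value considered belongs to a feasible pair. By (6), each $G(t,\mu)$ is attained either with total $S_T$ or by $S(t)$. Since $G(\cdot,\mu)$ is continuous,
$$E(I,\mu)=\min\{\Phi-\mu S_T,\;\Psi\}.$$
The sweeps also give a minimizing $t$, and Lemma 6 recovers a corresponding $S$. ∎

## Appendix H: Proof of Lemma 8

For fixed $t$, the function $G(t,\cdot)$ is a minimum of finitely many affine functions. By (6), its slope is $-\max\{S_T,R(t,\mu)\}$ wherever it is differentiable. For $\mu<\mu'$, it follows that
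$$G(t,\mu)-G(t,\mu')=\int_\mu^{\mu'}\max\{S_T,R(t,\nu)\}\,d\nu .$$
The right side is non-decreasing in $t$, because every sample cost is non-increasing in $t$.

Let $t\in I_j$ attain $E_{i'j}$, and let $t'\in I_{j'}$ attain $E_{ij'}$. Then $t\le t'$, and
$$E_{ij}+E_{i'j'}\le G(t,\mu_i)+G(t',\mu_{i'})\le G(t',\mu_i)+G(t,\mu_{i'})=E_{ij'}+E_{i'j}.\qquad∎$$
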